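# On the octonion Wishart distribution in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times3$ octonion matrix with a central elliptically contoured density and identity row scale. For $n\ge3$ we obtain the density of $S=X^*X$ as an explicit integral. It is not the Wishart density with $\beta=8$, and $S$ need not be positive definite. For a real scale matrix and every $n\ge2$, we find the exact probability $p_n$ that $S$ has a negative eigenvalue. It does not depend on the generator and belongs to $\mathbb Q+\mathbb Q\log2$. In particular $p_2=23940\log2-265489/16$, and $p_n$ is asymptotic to an explicit constant times $n^5\{(85\sqrt{17}-349)/8\}^{2n}$.

## 1 Introduction

Over the real, complex and quaternion numbers, the Wishart distribution has two equivalent descriptions. It is the law of $X^*X$ for an $n\times m$ normal matrix $X$. It is also the law on the positive definite cone with density proportional to $(\det S)^{\beta(n-m+1)/2-1}$ times an exponential, where $\beta=1,2,4$. Díaz-García and Gutiérrez Jáimez (2010) treat these cases together, for elliptical models. They include the octonions, $\beta=8$, with the warning that many results there are conjectural.

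For $m=2$, Forrester (2017) showed that the two descriptions still agree over the octonions. For $m\ge4$ the Hermitian octonion matrices do not form a Jordan algebra, and the second description is unavailable. For $m=3$ it defines a distribution on the exceptional cone, see Faraut and Korányi (1994). However, Forrester found negative determinants in simulations of the triangular matrix model. Graczyk and Ishi (2014) give the Laplace transform and moments for general quadratic maps of a normal vector, but their explicit densities require a homogeneous map. To our knowledge, neither the density of $X^*X$ for $m=3$ nor the probability that it is positive definite has been determined. We determine both in the central case.

Section 2 fixes notation and collects some integrals. Section 3 gives a decomposition of $X^*X$ and, for $n\ge3$, its density and support. Section 4 gives the probability of a negative eigenvalue for a real scale matrix, with its value at $n=2$ and its asymptotics as corollaries.

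## 2 Preliminary results

### 2.1 Notation and octonion matrices

For the octonions $\mathbb O$, see Baez (2002). We write $\langle x,y\rangle=\operatorname{Re}(\bar xy)$ and use
$$\langle \bar xy,z\rangle=\langle y,xz\rangle,\qquad\langle x\bar y,z\rangle=\langle x,zy\rangle.$$
For imaginary $x,y$, the cross product $x\times y=\operatorname{Im}(xy)$ is orthogonal to $x$ and $y$, and its norm is the area of the parallelogram that they span.

The determinant of a real matrix is denoted by $|\cdot|$. For $3\times3$ Hermitian octonion matrices, put $\langle S,T\rangle=\sum_{i,j}\langle S_{ij},T_{ij}\rangle$ and
$$\det S=S_{11}S_{22}S_{33}-S_{11}\|S_{23}\|^2-S_{22}\|S_{31}\|^2-S_{33}\|S_{12}\|^2+2\operatorname{Re}(S_{12}S_{23}S_{31}).$$
The *eigenvalues* of $S$ are its Jordan eigenvalues, the three real roots of $\det(\lambda I-S)$. The matrix is *positive definite* if all three are positive.

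Every Hermitian $S$ can be written as $S=A+\hat B$. Here $A=\operatorname{Re}S$ is real symmetric, and $B$ is the real $3\times7$ matrix with rows
$$b_1=\operatorname{Im}S_{23},\qquad b_2=\operatorname{Im}S_{31},\qquad b_3=\operatorname{Im}S_{12}.$$
Lebesgue measure is $(dS)=(dA)(dB)$. For real invertible $G$, direct expansion gives
$$G^TSG=G^TAG+\widehat{|G|G^{-1}B},\qquad \det S=|A|-\operatorname{tr}ABB^T+2\operatorname{Re}(b_1b_2b_3).\tag{1}$$
The last term is an alternating trilinear form, so $\det(G^TSG)=|G|^2\det S$.

Throughout,
$$\nu=2n,\qquad a=4n,\qquad\gamma=2n+\tfrac12 .$$

### 2.2 Some results on integration

For Hermitian $T=C+\hat Y$, let $L_T$ be the real symmetric $24\times24$ matrix of the quadratic form $x\mapsto\langle x^*x,T\rangle$ on rows $x\in\mathbb O^3$. Call $T$ *admissible* if $L_T>0$. Every real positive definite matrix is admissible. Define
$$P(T)=\big(|C|-\operatorname{tr}CYY^T\big)^2-4|YY^T|.$$

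**Lemma 2.1.** *We have $|L_T|=P(T)^4$. Hence, for admissible $T$,*
$$\int_{\mathbb O^{n\times3}}e^{-\langle X^*X,T\rangle}(dX)=\pi^{12n}P(T)^{-\nu}.\tag{2}$$

*Proof.* Both $|L_T|$ and $P(T)^4$ are polynomials, and both are multiplied by $|G|^{16}$ under $T\mapsto G^TTG$. We may therefore assume that $C=I$ and that $Y$ has rows $s_ke_k$, with $e_1,e_2,e_3$ orthonormal. Let $J_k$ be right multiplication by $e_k$. These are anticommuting orthogonal complex structures, and the form is
$$\sum\|x_i\|^2+2s_3\langle x_2,J_3x_1\rangle+2s_1\langle x_3,J_1x_2\rangle+2s_2\langle x_1,J_2x_3\rangle .$$
Substituting $x_2=J_3x_2'$ and $x_3=J_1J_3x_3'$ removes the first two operators and replaces the third by $J_2J_1J_3$. This is a symmetric involution. It anticommutes with right multiplication by a fourth orthogonal imaginary unit, so both its eigenspaces have dimension four. The determinant is thus $\prod_\pm(1-\sum s_k^2\pm2s_1s_2s_3)^4$. ∎

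This sextic is due to Ogievetskii (1981); see also Dray and Manogue (1998). Formula (2) is an instance of Graczyk and Ishi (2014, Lemma 2.1). The important point here is that $P$ depends on $Y$ only through $YY^T$.

We also use the following standard facts about **real** matrices, see Muirhead (1982, Chapters 2 and 7) and Faraut and Korányi (1994, Chapters VII and XI). For a partition $\kappa=(k_1,\dots,k_m)$ of $k$, put
$$\Gamma_m(b)=\pi^{m(m-1)/4}\prod_{i=1}^m\Gamma\big(b-\tfrac{i-1}2\big),\qquad[b]_\kappa=\prod_{i=1}^m\big(b-\tfrac{i-1}2\big)_{k_i}.$$
Let $C_\kappa$ be the zonal polynomial and $\phi_\kappa=C_\kappa/C_\kappa(I)$. Invariant probability measures are written in square brackets.

**(a)** If $X=VA^{1/2}$ is the polar decomposition of $X\in\mathbb R^{N\times3}$, $N\ge3$, then
$$(dX)=\frac{\pi^{3N/2}}{\Gamma_3(N/2)}|A|^{N/2-2}(dA)[dV].$$

**(b)** The $\phi_\kappa$ span the orthogonally invariant polynomials, and $\sum_{\kappa\vdash k}C_\kappa(Z)=(\operatorname{tr}Z)^k$. Moreover, $\phi_\kappa(Z)$ is the average over orthogonal conjugation of $\Delta_\kappa(Z)=\prod_i|Z_i|^{k_i-k_{i+1}}$, where $Z_i$ is the leading $i\times i$ block and $k_{m+1}=0$.

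**(c)** We have $\int_{O(m)}\phi_\kappa(ZGWG^T)[dG]=\phi_\kappa(Z)\phi_\kappa(W)$. For $3\times7$ matrices $B,Y$,
$$\int_{O(7)}e^{2\operatorname{tr}BGY^T}[dG]=\sum_\kappa\frac{C_\kappa(BB^TYY^T)}{[7/2]_\kappa\,k!}.$$

**(d)** For $\operatorname{Re}b,\operatorname{Re}c>(m-1)/2$,
$$\int_{Z>0}\phi_\kappa(Z)e^{-\operatorname{tr}Z}|Z|^{b-\frac{m+1}2}(dZ)=[b]_\kappa\Gamma_m(b),$$
$$\int_{0<Z<I}\phi_\kappa(Z)|Z|^{b-\frac{m+1}2}|I-Z|^{c-\frac{m+1}2}(dZ)=\frac{[b]_\kappa}{[b+c]_\kappa}\frac{\Gamma_m(b)\Gamma_m(c)}{\Gamma_m(b+c)}.$$

**(e)** For $m=3$, we have $\phi_\kappa(|A|A^{-1})=\phi_{(k_1+k_2,\,k_1+k_3,\,k_2+k_3)}(A)$. For $0\le j\le k_3$,
$$|W|^j\frac{C_{\kappa-(j,j,j)}(W)}{(k-3j)!}=(-k_1-1)_j\big(-k_2-\tfrac12\big)_j\frac{k_3!}{(k_3-j)!}\frac{C_\kappa(W)}{k!}.$$

## 3 Wishart distribution

We say that $X\in\mathbb O^{n\times3}$ has a central elliptically contoured distribution if its density is
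$$P(T)^{\nu}\,h(\langle X^*X,T\rangle),\tag{3}$$
where $T$ is admissible and the generator $h\ge0$ satisfies $\int h(\|X\|^2)(dX)=1$. The matrix $T$ is the inverse scale matrix. The *standard normal case* is $T=I$ and $h(u)=\pi^{-12n}e^{-u}$.

For $S=A+\hat B$ with $A>0$, define
$$U=|A|^{-1/2}A^{1/2}B,\qquad R=UU^T.$$
By (1), $S=A^{1/2}(I+\hat U)A^{1/2}$.

**Theorem 3.1.** *Let $n\ge1$, let $X$ have density (3) with $T$ real, and let $S=X^*X$. Then $A$ and $U$ are independent. The law of $U$ does not depend on $h$ or $T$, and is invariant under $O(3)$ on the left and $O(7)$ on the right. The moments $m_\kappa=\mathrm E\,\phi_\kappa(R)$ are*
$$m_\kappa=\frac{[7/2]_\kappa}{(a-\frac12)_{k_1+k_3}(a-1)_{k_2+k_3}}\sum_{i=0}^{k_3}\binom{k_3}{i}\frac{(\gamma+1+k_1)_i(\gamma+\frac12+k_2)_i(\nu-2)_{k_3-i}}{(\gamma)_i}.\tag{4}$$

*Proof.* Regard $X$ as a real $8n\times3$ matrix. Its real Gram matrix is $A$, and $X=VA^{1/2}$ gives $V^*V=I+\hat U$. The density (3) depends only on $A$. By (a), $V$ is uniform and independent of $A$, so it suffices to treat the standard normal case.

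By (2), the Laplace transform of $(A,B)$ is unchanged by $B\mapsto BG$ for $G\in O(7)$. This gives right invariance, including invariance under $U\mapsto-U$. Replacing $V$ by $VG$ with $G\in SO(3)$ then gives left invariance.

Put $W=YY^T$, with $Y$ small. By (2),
$$\mathrm E\,e^{2\operatorname{tr}BY^T}=\{(1-\operatorname{tr}W)^2-4|W|\}^{-\nu}=:\sum_\kappa d_\kappa\frac{C_\kappa(W)}{k!}.$$
Since $B=(|A|A^{-1})^{1/2}U$, facts (c), (d) and (e) give
$$d_\kappa=\frac{m_\kappa}{[7/2]_\kappa}\,(a)_{k_1+k_2}\big(a-\tfrac12\big)_{k_1+k_3}(a-1)_{k_2+k_3}.$$

On the other hand, the generating function equals
$$\sum_j\frac{4^j(\nu)_j}{j!}|W|^j(1-\operatorname{tr}W)^{-a-2j}.$$
Using (b), (e) and $(a)_{2j}=4^j(\nu)_j(\gamma)_j$, we obtain
$$d_\kappa=\sum_{j=0}^{k_3}\binom{k_3}j\frac{(-k_1-1)_j(-k_2-\frac12)_j}{(\gamma)_j}(a)_{k-j}.$$
Thus $d_\kappa/(a)_{k_1+k_2}$ is the coefficient of $x^{k_3}/k_3!$ in
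$$(1-x)^{-a-k_1-k_2}\,{}_2F_1\big(-k_1-1,-k_2-\tfrac12;\gamma;x\big).$$
By Euler's transformation this function is $(1-x)^{2-\nu}{}_2F_1(\gamma+1+k_1,\gamma+\frac12+k_2;\gamma;x)$, and (4) follows. ∎

**Corollary 3.1.** *In the standard normal case, $\mathrm E\det S=4n(4n-1)(4n-11)$.*

*Proof.* By (1), $\det S=|A|\{1-\operatorname{tr}R+2\operatorname{Re}(u_1u_2u_3)\}$, where the $u_i$ are the rows of $U$. The cubic term has mean zero. Also $\mathrm E|A|=a(a-\frac12)(a-1)$, and $\mathrm E\operatorname{tr}R=21/(8n-1)$ by (4). ∎

With the same scale, the Wishart law on the exceptional cone gives $4n(4n-4)(4n-8)$. The two values differ for every $n$.

Now let $n\ge3$, and let
$$\omega(x)=\frac{\Gamma(2n+\frac12)}{\sqrt\pi\,\Gamma(2n)}(1-x^2)_+^{2n-1}.$$
This is the density of one coordinate of a uniform unit vector in $\mathbb R^{4n+1}$. For $0<R<I$ define
$$g_n(R)=\frac{\Gamma(4n-\frac12)\Gamma(4n-1)}{32\pi^{21/2}\,\Gamma(2n-2)\Gamma_3(2n-2)}\int_{R<Z<I}\frac{|Z-R|^{2n-4}}{|Z|^{5/2}}\;\omega^{(4)}\!\left(\frac{1-\operatorname{tr}Z}{2|Z|^{1/2}}\right)(dZ),\tag{5}$$
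where $Z$ is real symmetric of order three. Put $g_n=0$ elsewhere.

**Theorem 3.2.** *Let $n\ge3$ and let $X$ have density (3), with any admissible octonion matrix $T$. Then $S=X^*X$ has density*
$$\frac{\pi^{12n}P(T)^{2n}}{\Gamma_3(4n)}\,|A|^{4n-9}\,g_n(R)\,h(\langle S,T\rangle),\qquad A>0.\tag{6}$$

*Proof.* We first show that the matrix $U$ of Theorem 3.1 has density $g_n(UU^T)$. To do so, we construct a signed measure with the moments (4), by analytic continuation of a Riemann–Liouville integral in the manner of M. Riesz.

For $\operatorname{Re}\alpha>0$ put
$$\omega_\alpha(x)=\frac1{\Gamma(\alpha)}\int(x-\xi)_+^{\alpha-1}\omega(\xi)\,d\xi .$$
Since $n\ge3$, the function $\omega^{(4)}$ is Lipschitz. Five integrations by parts continue $\omega_\alpha$ holomorphically to $\operatorname{Re}\alpha>-5$, with $\omega_{-4}=\omega^{(4)}$. Locally uniformly in $\alpha$, it is $O((1+|x|)^{\max(0,\operatorname{Re}\alpha-1)})$. On $0<Z<I$ define
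$$\mu_\alpha(dZ)=|Z|^{\gamma-1}(2|Z|^{1/2})^{\alpha-1}\,\omega_\alpha\!\left(\frac{1-\operatorname{tr}Z}{2|Z|^{1/2}}\right)(dZ).$$
This density is bounded, locally uniformly in $\alpha$. Its moments are therefore holomorphic for $\operatorname{Re}\alpha>-5$.

Take $\alpha>0$ and write
$$Z=\begin{pmatrix}Z_2&Z_2^{1/2}w\\ w^TZ_2^{1/2}&\|w\|^2+\|z\|^2\end{pmatrix},\qquad w\in\mathbb R^2,\quad z\in\mathbb R^{2\gamma},$$
so that $|Z|=|Z_2|\|z\|^2$. Let $z_0=(|Z_2|^{1/2},0,\dots,0)$ and
$$D=1-\operatorname{tr}Z+2\langle z,z_0\rangle=|I-Z_2|-\|w\|^2-\|z-z_0\|^2.$$
Polar coordinates in $z$ show that $\mu_\alpha$ is the image of
$$\frac{\Gamma(\gamma)}{\pi^\gamma\Gamma(\alpha)}|Z_2|^{\gamma-1/2}D_+^{\alpha-1}\,dw\,dz\,(dZ_2),\qquad 0<Z_2<I.$$
The restriction $Z<I$ is automatic here. Indeed, let $s_1\ge s_2\ge s_3$ be the square roots of the eigenvalues of $Z$. Interlacing gives $s_2<1$, and
$$0<D\le1-\sum s_i^2+2s_1s_2s_3=(1-s_1^2)(1-s_2^2)-(s_3-s_1s_2)^2$$
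forces $s_1<1$.

As $\mu_\alpha$ is orthogonally invariant, we may integrate $\Delta_\kappa(Z)=\Delta_{(k_1,k_2)}(Z_2)\|z\|^{2k_3}$ in place of $\phi_\kappa$. With $\delta=|I-Z_2|$,
$$\int\|z\|^{2k_3}\frac{D_+^{\alpha-1}}{\Gamma(\alpha)}\,dw\,dz=\pi^{\gamma+1}\sum_i\binom{k_3}i\frac{(\gamma)_{k_3}}{(\gamma)_i}\frac{|Z_2|^i\,\delta^{\alpha+\gamma+k_3-i}}{\Gamma(\alpha+\gamma+1+k_3-i)}.$$
To check this, take the Laplace transform in $\delta$ with $z_0$ fixed. The identity becomes the formula for the moments of a noncentral chi-square variable. Fact (d) with $m=2$ now gives
$$\int\phi_\kappa\,d\mu_\alpha=\pi^{3/2}\Gamma(\gamma+k_3)\sum_i\binom{k_3}i\frac{\Gamma(\gamma+1+k_1+i)\,\Gamma(\gamma+\frac12+k_2+i)\,\Gamma(\alpha+\gamma+\frac32+k_3-i)}{(\gamma)_i\,\Gamma(\alpha+2\gamma+\frac52+k_1+k_3)\,\Gamma(\alpha+2\gamma+2+k_2+k_3)}.$$
Continuing to $\alpha=-4$ and comparing with (4), we find
$$\int\phi_\kappa\,d\mu=\frac{[\gamma+1]_\kappa}{[7/2]_\kappa}m_\kappa,\qquad\text{where}\quad\mu=\frac{\Gamma(a-\frac12)\Gamma(a-1)}{\Gamma_3(\gamma+1)\Gamma(\nu-2)}\,\mu_{-4}.$$

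Let $W$ have the real matrix beta law with parameters $7/2$ and $\nu-2$, whose sum is $\gamma+1$. For fixed $Z$, the matrix $Z^{1/2}WZ^{1/2}$ has density
$$\frac{\Gamma_3(\gamma+1)}{\Gamma_3(7/2)\Gamma_3(\nu-2)}|R|^{3/2}|Z-R|^{\nu-4}|Z|^{1-\gamma},\qquad0<R<Z.$$
By (c) and (d), its $\phi_\kappa$-moment is $\phi_\kappa(Z)[7/2]_\kappa/[\gamma+1]_\kappa$. Integrating this density against $\mu(dZ)$ gives the finite invariant signed measure
$$\frac{\pi^{21/2}}{\Gamma_3(7/2)}|R|^{3/2}g_n(R)(dR),$$
whose moments are $m_\kappa$.

The law of $R$ in Theorem 3.1 is also invariant, and it has compact support because $V$ does. The two measures therefore agree on all polynomials, and so coincide. By right invariance and (a) with $N=7$, the density of $U$ is $g_n(UU^T)$.

Finally, $(dB)=|A|^7(dU)$ for fixed $A$. By (a) with $N=8n$, the image of $(dX)$ under $X\mapsto X^*X$ is
$$\frac{\pi^{12n}}{\Gamma_3(4n)}|A|^{4n-9}g_n(R)(dS).\tag{7}$$
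Since (3) is a function of $S$, this proves (6). ∎

For $\beta=8$ and $m=3$, formula (7) replaces the Jacobian factor $(\det S)^{4n-9}$ of Díaz-García and Gutiérrez Jáimez (2010, Lemma 2.3).

**Theorem 3.3.** *Let $n\ge3$. In the standard normal case, the support of $U$ is $\{U:UU^T\le I\}$. Equivalently, the support of $S$ consists of the Hermitian matrices for which $G^TSG$ is positive semidefinite for every real $3\times2$ matrix $G$.*

*Proof.* The support of $U$ is the image of the real Stiefel manifold. By Cauchy–Schwarz, $\|(V^*V)_{12}\|\le1$. Applying this to every $VG$ with $G\in SO(3)$ gives $R\le I$.

For the converse, invariance reduces us to realising any singular values $0\le s_1\le s_2\le s_3\le1$. Write $\mathbb O=\mathbb H\oplus\mathbb H\ell$ and $\mathbb C=\mathbb R\oplus\mathbb R\ell$. For $\zeta,\zeta'\in\mathbb C$, the Cayley–Dickson rule gives $(\zeta i)(\zeta'j)=\overline{\zeta\zeta'}\,k$, and cyclically.

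Take unit vectors $\zeta_1,\zeta_2,\zeta_3\in\mathbb C^n$, and let $V$ have columns $\zeta_1i,\zeta_2j,\zeta_3k$. Then $\operatorname{Re}V^*V=I$. The rows of $U$ are orthogonal, and their lengths are the moduli of $\zeta_2^T\zeta_3$, $\zeta_3^T\zeta_1$ and $\zeta_1^T\zeta_2$. The last two lengths are $s_2$ and $s_3$ on the connected family
$$\zeta_2=s_3\bar\zeta_1+\sqrt{1-s_3^2}\,\xi,\qquad\zeta_3=s_2\bar\zeta_1+\sqrt{1-s_2^2}\,\xi',$$
where $\zeta_1,\xi,\xi'$ are unit vectors with $\zeta_1^T\xi=\zeta_1^T\xi'=0$.

For real vectors with $\xi=\xi'$, the first length is at least $s_2$. It is zero if we choose successively $\zeta_1^T\zeta_1=0$, $\bar\zeta_1^T\xi=0$ and $\zeta_2^T\xi'=0$, which is possible since $n\ge3$. It therefore takes the value $s_1$.

The statement about $S$ follows from (1), the independence of $A$ and $U$, and taking closures. ∎

## 4 The sign of the minimum eigenvalue

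In this section $T$ in (3) is real and $n\ge2$. We compute
$$p_n=\mathrm P[\lambda_{\min}(S)<0].$$

By Cauchy–Schwarz, the principal minors of $S$ of orders one and two are almost surely positive. Hence $\det(\lambda I-S)$ is strictly increasing for $\lambda\le0$. It follows that $S$ has at most one negative eigenvalue, and has one exactly when $\det S<0$.

By Corollary 3.1, $\det S$ is a nonzero polynomial in $X$, so it is almost surely nonzero. Its sign is a function of $U$. By Theorem 3.1, $p_n$ depends on neither $h$ nor $T$, and we work in the standard normal case.

Define the polynomial
$$\begin{aligned}H(Q,K,z)={}&(a+4)(a+6)\{(a-1)(a-3)Q^4+6(a-1)z^2Q^2+3z^4\}\\&-6(a-1)(a+4)\{(a-3)Q^2+z^2\}K+3(a-1)(a-3)K^2 .\end{aligned}$$
With $Q=x-y$ and $K=(x-y-z)^2-4yz$, put
$$\mathcal G(x,y,z)=a(a-4)(a^2-4)\,H(Q,K,z)\,K^{-\nu-4}.$$
This function is homogeneous of degree $-a-4$. Let $\Delta=S_{11}S_{22}-\|S_{12}\|^2$.

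**Lemma 4.1.** *Let $v=(v_1,v_2,1)^T\in\mathbb O^3$, $u=\|v_1\|^2+\|v_2\|^2$ and $\chi=\|\operatorname{Im}v_1\times\operatorname{Im}v_2\|$. For purely imaginary $t$ and $r=t/(1+t)$,*
$$\mathrm E\big[\Delta^4e^{-t\langle S,vv^*\rangle}\big]=(1+t)^{-a}\,\mathcal G(1+ru+r^2\chi^2,\;t^2\chi^2,\;r^2t^2\chi^2).\tag{8}$$

*Proof.* By analytic continuation and continuity, we may take $t$ small, real and nonzero, and $\chi>0$. By (2), the left side is $\mathcal D^4P^{-\nu}$ evaluated at $T=I+tvv^*$, where
$$\mathcal D=\partial_{T_{11}}\partial_{T_{22}}-\tfrac14\nabla^2_{T_{12}}.$$

Hold the third column of $T$ fixed. Let $E$ be the five-dimensional orthogonal complement of $1,T_{23},T_{31}$ in $\mathbb O$. Let $c=\operatorname{Im}T_{23}\times\operatorname{Im}T_{31}\in E$, and let $\eta$ be the component of $T_{12}$ in $E$. The matrix with entries $T'_{ij}=T_{ij}-T_{i3}T_{3j}/T_{33}$, $i,j\le2$, satisfies $\det T=T_{33}\det T'$. The component of $T'_{12}$ in $E$ is $\eta+c/T_{33}$; call the remaining component $\xi$. Put
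$$x=T'_{11}T'_{22}-\|\xi\|^2,\qquad y=\|\eta\|^2,\qquad z=\|c\|^2/T_{33}^2 .$$

For $T=C+\hat Y$, the cubic term in (1) is $-2\langle c,\eta\rangle$. Hence
$$|C|-\operatorname{tr}CYY^T=T_{33}(x-y-z),\qquad|YY^T|=\|c\|^2\|\eta\|^2,$$
and so $P(T)=T_{33}^2K$. At $T=I+tvv^*$, the values of $x,y,z$ are those in (8).

On functions of $x$ and $y$ we have
$$\mathcal D=x\partial_x^2+\tfrac52\partial_x-y\partial_y^2-\tfrac52\partial_y .$$
The identities
$$\mathcal DQ=5,\quad\mathcal DK=12Q,\quad xK_x^2-yK_y^2=4QK,\quad xK_x+yK_y=K+Q^2-z^2$$
give
$$\mathcal D(Q^jK^{-l})=j(j+4-2l)Q^{j-1}K^{-l}+2l\{jz^2Q^{j-1}+(2l-4-j)Q^{j+1}\}K^{-l-1}.$$
Successive applications yield
$$\begin{aligned}\mathcal DK^{-\nu}&=a(a-4)\,QK^{-\nu-1},\\ \mathcal D^2K^{-\nu}&=a(a-4)\big[(a+2)\{(a-3)Q^2+z^2\}-(a-3)K\big]K^{-\nu-2},\\ \mathcal D^3K^{-\nu}&=a(a-4)(a^2-4)\,Q\big[(a+4)\{(a-3)Q^2+3z^2\}-3(a-3)K\big]K^{-\nu-3},\end{aligned}$$
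and finally $\mathcal D^4K^{-\nu}=\mathcal G$. ∎

With $\tau=2s+1-r$, define
$$H_0(r,s)=H\big(\tau^2-1,\;16s(s-r)(s+1-r)(s+1),\;r^2\big),$$
$$F(r,s)=\frac{s^{3\nu-5}(1-r)^{2\nu-3}\,\tau(a\tau-s)\,H_0(r,s)}{r\,\{(s-r)(s+1-r)(s+1)\}^{\nu+4}},\qquad c_n=\frac{(a-4)(a^2-4)}{15\cdot2^{12}(a-1)(2a-1)}.$$
The polynomial $H_0$ has degree eight and vanishes to order four at the origin. In particular, $F=O(|s|^{-7})$ as $s\to\infty$.

**Theorem 4.1.** *Let $n\ge2$ and let $\zeta=\det S/\Delta$, in the standard normal case. For $t=i\sigma$ with $\sigma>0$, and $r=t/(1+t)$,*
$$M(t):=\mathrm E\,e^{-t\zeta}=c_n\,r(1-r)\int_0^{-i\infty}F(r,s)\,ds.\tag{9}$$

*Proof.* As a function of $(v_1,v_2)\in\mathbb R^{16}$, the polynomial $\langle S,vv^*\rangle$ has quadratic part
$$S_{11}\|v_1\|^2+S_{22}\|v_2\|^2+2\langle v_1,S_{12}v_2\rangle,$$
whose determinant is $\Delta^8$. Completing the square shows that its minimum is $\zeta$. For $\delta>0$, the Gaussian integral
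$$\int e^{-t\langle S,vv^*\rangle-\delta u}\,dv_1dv_2$$
therefore has modulus at most $\pi^8\sigma^{-8}\Delta^{-4}$, and tends to $\pi^8t^{-8}\Delta^{-4}e^{-t\zeta}$ as $\delta\downarrow0$.

At the arguments in (8),
$$K=(1+ru)\{1+r(u+4\sigma^2\chi^2)\}.$$
Since $\operatorname{Re}r>0$, the two factors have moduli comparable to $1+u$ and $1+u+\chi^2$. Also $H=O((1+u+\chi^2)^4)$. Thus (8) is $O((1+u)^{-a-4})$, which is integrable on $\mathbb R^{16}$. By Fubini's theorem and dominated convergence, $M(t)$ is $\pi^{-8}t^8$ times the integral of (8).

Put $w=u-2\chi$. The image of $dv_1dv_2$ is
$$\tfrac8{15}\pi^8\,w\chi^5\,dw\,d\chi,\qquad w,\chi>0.$$
Indeed, the eigenvalues of the Gram matrix of $\operatorname{Im}v_1,\operatorname{Im}v_2$ carry the weight $(\lambda_1\lambda_2)^2|\lambda_1-\lambda_2|$. This is a multiple of $\chi^5\,d\chi\,d(\lambda_1+\lambda_2)$ on $\lambda_1+\lambda_2>2\chi$. The two real parts then contribute the factor $w$, and the constant follows from $\int e^{-u}dv_1dv_2=\pi^8$.

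Set $\varepsilon=1/(t\chi)$, which lies on the negative imaginary axis, and $x_0=(\varepsilon+1-r)^2$. By homogeneity,
$$M(t)=\frac8{15}(1-r)^{a-2}\int_0^{-i\infty}\varepsilon^{2a-3}\int_{x_0}^\infty(x-x_0)\,\mathcal G(x,1,r^2)\,dx\,d\varepsilon,$$
where the inner path is $x=x_0+r\varepsilon^2w$.

This path lies in the half-plane $\operatorname{Im}\{x-(1-r)^2\}<0$, which contains neither of the poles $x=(1\pm r)^2$. So does the path $x=\tau^2$, where $\tau=\theta+1-r$ and $\theta$ runs from $\varepsilon$ to $-i\infty$. We may therefore use the second path. Interchanging the absolutely convergent integrals, we need only
$$\int_0^\theta\varepsilon^{2a-3}(\theta-\varepsilon)(2\tau-\theta+\varepsilon)\,d\varepsilon=\frac{2\theta^{2a-1}(2a\tau-\theta)}{(2a-2)(2a-1)2a}.$$
The substitution $\theta=2s$ gives (9). ∎

The first step is a form of the Laplace transform of the rank-one Riesz measure, see Faraut and Korányi (1994, Chapter VII). The factor $\Delta^4$ in Lemma 4.1 cancels the determinant that this integral produces.

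**Theorem 4.2.** *Let $n\ge2$, and let $X$ have density (3) with $T$ real. Then*
$$p_n=c_n\int_0^1\operatorname*{Res}_{s=r}F(r,s)\,dr.\tag{10}$$
*In particular, $p_n\in\mathbb Q+\mathbb Q\log2$.*

*Proof.* The map $t\mapsto r$ sends the first quadrant onto the upper half-disc with diameter $[0,1]$. The poles $s=r,\ r-1,\ -1$ stay off the path in (9) when $r\ne0,1$. Hence (9) continues $M$ holomorphically to the quadrant, and continuously to its two boundary rays.

On the path we have $|s-r|\ge\max(|s|,|r|)$. Since $H_0$ vanishes to order four, dominated convergence shows that $M$ is continuous at $t=0$, where its value must be $1$. Similarly, $|s+1-r|\ge\max(|s|,|1-r|)$ gives $M(t)=O(|t|^{3-a})$ at infinity.

The inversion formula of Gil-Pelaez (1951) states that, when $\zeta$ has no atom at zero,
$$\mathrm P[\zeta<0]=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}M(i\sigma)\frac{d\sigma}\sigma .$$
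Rotate the path to the positive real axis. The small quarter-circle at the origin cancels the term $\frac12$, so
$$p_n=\frac1\pi\int_0^\infty\operatorname{Im}M(t)\frac{dt}t .$$
For $0<r<1$, closing the imaginary axis to the right gives
$$\operatorname{Im}\int_0^{-i\infty}F\,ds=\pi\operatorname*{Res}_{s=r}F.$$
Since $dt/t=dr/\{r(1-r)\}$, this proves (10).

The residue is a rational function of $r$ with rational coefficients, with possible poles only at $0$ and $-1$. There is none at $0$, because $s^{3\nu-5}H_0$ vanishes at the origin to order $3\nu-1>\nu+3$. The last assertion follows by partial fractions. ∎

By Theorem 3.3, $0<p_n<1$ for $n\ge3$. Over an associative division algebra, $X^*X$ is singular when $n=2$. Over the octonions it is positive definite with probability about $0.119$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2,*
$$p_2=23940\log2-\frac{265489}{16}=0.8810026\ldots$$

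*Proof.* In (10) put $s=rc$ with $c=1+b$, and take the residue on a small fixed circle around $b=0$. Interchange the integrals and put $w=b+1/r$. Then $10p_2$ is the coefficient of $b^7$ in $\int_c^\infty(w-c)^5\Psi(w,b)\,dw$, where
$$\Psi=c^7(w+c)(8w+7c)\sum_{i=0}^2\frac{q_i(bc)}{(w^2+w)^{8-i}},$$
$$q_0(x)=5+28x+35x^2,\quad q_1(x)=28+164x+220x^2,\quad q_2(x)=35+220x+330x^2 .$$
The coefficient of $b^7$ in the integrand is $\sum_j\{\alpha_jw^{-j}+\beta_j(w+1)^{-j}\}$, with the following values.

| $j$ | $\alpha_j$ | $\beta_j$ |
|---|---:|---:|
| 1 | 239400 | −239400 |
| 2 | 71060 | −310460 |
| 3 | 1536800 | −1918320 |
| 4 | −4963056 | −99924 |
| 5 | 10574176 | −84192 |
| 6 | −12773330 | −9359890 |
| 7 | 8180328 | −11951868 |
| 8 | −2171260 | −2734886 |

Its integral over $[1,\infty)$ is $239400\log2-10622803/64$. The remaining segment, from $c$ to $1$, contributes
$$\frac{\Psi_b(1,0)}6+\frac{\Psi_w(1,0)}{42}=\frac1{256}\left(\frac{85119}6-\frac{51009}{42}\right)=\frac{3243}{64}.$$
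Adding and dividing by $10$ gives the result. ∎

**Corollary 4.2.** *Let $s_0=(\sqrt{17}-1)/4$ and $\rho=(85\sqrt{17}-349)/8\approx0.183$. Under the assumptions of Theorem 4.2, as $n\to\infty$,*
$$p_n\sim\frac{27(1+s_0)(2+s_0)^2}{20\cdot68^{1/4}\,s_0^{11}}\;n^5\rho^{2n}.$$
*The constant is approximately $98.48$.*

*Proof.* Let $n\ge3$, $k=\nu+3$ and $N=(s-r)^{k+1}F$. On the diagonal,
$$\operatorname*{Res}_{s=r}F+\operatorname*{Res}_{r=s}F=\frac1{k!}\{\partial_s^k-(-\partial_r)^k\}N.$$
The right side is the derivative along the diagonal of a combination of partial derivatives of $N$ of order $\nu+2$. These vanish at $(1,1)$, since $2\nu-3>\nu+2$, and are $O(s^{2\nu-8})$ at the origin. Hence
$$p_n=-c_n\int_0^1\operatorname*{Res}_{r=s}F\,ds .$$

For fixed $s$, make the Möbius substitution
$$\xi=\frac{s(s-r)}{(1-s)(s+1-r)},\qquad r=\frac{s^2-(1-s^2)\xi}{s-(1-s)\xi}.$$
It gives
$$p_n=c_n\int_0^1\frac1{2\pi i}\oint\Phi^\nu\mathcal B\,\frac{d\xi}\xi\,ds,\qquad\Phi=\frac{s^4(1-s)}{1+s}\frac{(1+\xi)^2}\xi,$$
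where the contour is a small circle around $0$ and
$$\mathcal B=\frac{\tau(a\tau-s)H_0}{s^5(1+s)^4\,r\,\{(1-r)(s-r)(s+1-r)\}^3}.$$
In the new variables, $\mathcal B$ is a polynomial in $s,\xi,a$, of degree five in $a$, divided by
$$s^{11}(1+s)^4(1-s)^6\,\xi^3(1+\xi)^3\{s^2-(1-s^2)\xi\}.$$
The only finite nonzero pole of the integrand is thus $\xi=s^2/(1-s^2)$.

For $s\le0.71$, use the circle $|\xi|=0.99\,s^2/(1-s^2)$. For $s>0.71$ the pole lies outside the unit circle, and we use $\xi=e^{i\psi}$. On these contours $a^{-5}\Phi^{10}\mathcal B$ is uniformly bounded.

In the first range,
$$|\Phi|\le\frac{s^2}{0.99(1+s)^2}<0.175<\rho,$$
so this range is exponentially negligible. In the second range,
$$\Phi=\frac{4s^4(1-s)}{1+s}\cos^2\frac\psi2 .$$
This has its unique maximum $\rho$ at $(s,\psi)=(s_0,0)$, where $2s_0^2+s_0=2$. Near that point,
$$\log\Phi=\log\rho-\frac{2\sqrt{17}}{s_0^2}(s-s_0)^2-\frac{\psi^2}4+\cdots .$$

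At the maximum we have
$$r=s_0/2,\qquad1-r=s_0^2,\qquad\tau=s_0(2+s_0),\qquad\tau^2-1=\tfrac32s_0(1+s_0)^2.$$
Since $a^{-4}H_0\to(\tau^2-1)^4$, the function $a^{-5}\mathcal B$ converges uniformly near the maximum, and its limit there is $81(1+s_0)(2+s_0)^2s_0^{-12}$. Finally, $c_n\sim a/(15\cdot2^{13})$. Laplace's method gives
$$p_n\sim\frac{a^6}{15\cdot2^{13}}\cdot\frac{81(1+s_0)(2+s_0)^2}{s_0^{12}}\cdot\frac{s_0}{68^{1/4}\,\nu}\,\rho^\nu,$$
which is the stated formula. ∎

## Conclusions

For $n\times3$ octonion matrices, the law of $X^*X$ cannot be obtained by putting $\beta=8$ in the unified formulas. For central elliptical models with $n\ge3$, its density is (6). For a real scale matrix, $X^*X$ is indefinite with positive probability at every sample size $n\ge2$. This probability is given exactly by (10) and decays exponentially. The noncentral case and the joint density of the three eigenvalues have not been treated here.
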